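\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\initA}{Init[A]}
\newcommand{\initB}{Init[B]}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Learning Rate Scaling across LoRA Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning rate of Low-Rank Adaptation (LoRA) has to be matched to the rank of
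the adapter. The \emph{Maximal-Update Adaptation} ($\mu$A) rules of Chen, Villar
and Hayou describe how to do so. They rest on two theorems, one for each standard
initialization, that give the order of a SignSGD feature update. The original
derivation estimates three terms separately, applies Stein's lemma after treating
a trained factor as Gaussian, and takes for granted that sums do not cancel. We
prove both theorems by one short argument. Its main step is to pair the update
with the loss gradient, which gives the hardest term a known sign and removes the
need to estimate it. The bounds are two-sided and element-wise, and they hold for
every learning rate, every multiplier and every rank up to the width. The printed
statements need two repairs, both of which we show to be necessary: the first step
has its own formula, and a non-degeneracy condition on the gradients must be
stated. That condition holds in the Gaussian gradient model of the original proof,
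and also for some gradients that depend on the weights.
\end{abstract}

\section{Introduction}

LoRA~\cite{hu} finetunes a frozen $n\times n$ weight matrix by learning a
correction $\alpha BA$ of rank at most $r$. One factor starts at zero and the other
at random. The scheme is called \initA{} when $A$ is the random factor and \initB{}
when $B$ is. A good learning rate $\eta$ depends on this choice, on the multiplier
$\alpha$, and on $n$ and $r$.

Chen, Villar and Hayou~\cite{cvh} determine this dependence from the change
$\Delta Z_B^t$ that step $t$ makes to the output of the adapter. Their main results
\cite[Theorems~4.3 and~4.5]{cvh} are
\begin{equation}\label{eq:main}
\Delta Z_B^t=
\begin{cases}
\Theta\bigl(\max\{\eta\alpha r,\ \eta^2\alpha nr\}\bigr)&\text{under \initA{}},\\[2pt]
\Theta\bigl(\max\{\eta\alpha n,\ \eta^2\alpha nr\}\bigr)&\text{under \initB{}}.
\end{cases}
\end{equation}
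Setting these quantities equal to one gives the $\mu$A rules. The derivation splits
the update into three terms and follows the orders of the factors through a
recursion. The hardest term has the form $B\sign(B^\top h)$, where $h$ is the
backpropagated gradient. Its second moment is found by replacing the trained $B$
with a Gaussian matrix and computing correlations with Stein's lemma. One may
therefore ask: \emph{can \eqref{eq:main} be proved without computing these
correlations?}

It can, from three facts. First, sign updates move each weight by at most $\eta$,
so the feature update lies within $\BigO(\eta^2\alpha nr)$ of a term that involves
only the initial factors and a vector of signs. Second, this term has order
$\eta\alpha r$ or $\eta\alpha n$ however the signs are chosen. Third,
\[
\langle h,\,B\sign(B^\top h)\rangle=|B^\top h|_1\ \ge\ 0
\]
for every matrix $B$. We can thus discard the hardest term when bounding the update
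from below, and what remains gives $\Omega(\eta^2\alpha nr)$. Our contributions are:
\begin{itemize}
\item We prove both lines of \eqref{eq:main} with three short lemmas
(Appendix~\ref{app:proofs}). Beyond the triangle inequality, the tools are the
Cauchy--Schwarz and Jensen inequalities and the moment generating function of a
$\chi^2$ variable.
\item We use neither a Gaussian substitute for the trained weights nor the rule that
a sum has the order of its largest term. The independence hypotheses of the original
proof are replaced by weaker conditions.
\item We identify what must be repaired. Read literally, with only the two
assumptions displayed in \cite{cvh}, \eqref{eq:main} is false. Its second-order
term is absent at $t=1$ and can cancel later (Appendix~\ref{app:examples}). We
prove \eqref{eq:main} for all $2\le t\le T$, under conditions that hold in the
gradient model used in the proof in \cite{cvh}, and we give the correct order at
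$t=1$.
\end{itemize}

\section{Related Works}

\paragraph{Scaling analysis of LoRA.}
Hayou, Ghosh and Yu~\cite{loraplus,impact} introduced the single-layer setting and
the three-term decomposition at fixed rank. The factorization of sign gradients in
\eqref{eq:dyn} is taken from \cite{impact,cvh}. The joint limit in $n$ and $r$, the
orders \eqref{eq:main} and the $\mu$A rules are due to \cite{cvh}, and we know of no
other proof of \eqref{eq:main}. Wu et al.~\cite{stable} track width exponents by the
largest-term rule. Liao and Yu~\cite{liao} separate the contribution of $A_0$ from
the learned remainder, as our Lemma~\ref{lem:upper} does for both schemes. They take
the rank exponents as hypotheses, and they point out that a lower bound under
\initA{} needs a non-cancellation condition. Yang, Simon and
Bernstein~\cite{spectral} assume non-cancellation in their analysis of full training.

\paragraph{Sources of the tools.}
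Measuring a feature update against the backward vector is the idea behind the
feature speed formula of Chizat and Netrapalli~\cite{chizat}. For LoRA, Zhang et
al.~\cite{zhang} note that the linear part of an update is a descent direction,
while the bilinear part need not be. Lemma~\ref{lem:lower} applies this idea to a
finite sign step, with the bilinear part included. Lemma~\ref{lem:signs} is the
standard exponential-moment proof of maximal inequalities~\cite{blm}; Russo and
Zou~\cite{russo} develop such bounds for adaptively selected statistics.

\section{Setup and Definitions}

The setting is that of \cite{cvh}.

\subsection{LoRA Layer and Features}

\begin{definition}[Layer and features]
Fix an input $z\in\R^n$, a frozen matrix $W^\star$, a rank $r\le n$ and a multiplier
$\alpha>0$. With factors $A_t\in\R^{r\times n}$ and $B_t\in\R^{n\times r}$, the layer
outputs $\bar Z^t=W^\star z+Z_B^t$, where
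\[
Z_A^t=A_tz,\qquad Z_B^t=\alpha B_tZ_A^t .
\]
The feature update at step $t$ is $\Delta Z_B^t=Z_B^t-Z_B^{t-1}$.
\end{definition}

\begin{definition}[Initializations]
Under \initA{}, $B_0=0$ and the entries of $A_0$ are independent $\Normal(0,1/n)$.
Under \initB{}, $A_0=0$ and the entries of $B_0$ are independent $\Normal(0,1/r)$.
\end{definition}

Only this adapter is trained, for a fixed number $T\ge2$ of steps, with a
single-sample loss $\Loss_t$ at step $t$. We write $h_t\in\R^n$ for the gradient of
$\Loss_t$ with respect to the layer output, evaluated at $\bar Z^{t-1}$. In \cite{cvh},
$z$ and $h_t$ are called $\underline Z$ and $d\bar Z^{t-1}$.

\subsection{Stable Feature Learning}

\begin{definition}[Orders of magnitude]
For a random vector $X$, the statement $X=\Theta(d)$ means that every entry satisfies
$c\,d\le(\E X_k^2)^{1/2}\le C\,d$. The positive constants $c,C$ do not depend on
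$k,n,r,\alpha$ or $\eta$. The symbols $\BigO$ and $\Omega$ denote the two halves of
this statement.
\end{definition}

We write $|x|_p$ for the $\ell^p$ norm and $x^+=\max\{x,0\}$. For a random vector in
$\R^m$ we also use the root-mean-square norm
\[
\|X\|=\bigl(\E|X|_2^2/m\bigr)^{1/2}.
\]
If the entries of $X$ are exchangeable, then $X=\Theta(d)$ is equivalent to
$\|X\|=\Theta(d)$.

\begin{definition}[Stable feature learning]\label{def:sfl}
Feature learning is \emph{stable} if $Z_B^t=\BigO(1)$ for $t\le T$ and
$\Delta Z_B^t=\Theta(1)$ for $2\le t\le T$.
\end{definition}

The definition in \cite{cvh} includes $t=1$. We treat that step separately because
one of the two factors does not move during it.

\section{Maximal-Update Adaptation ($\mu$A)}

This section states the results, and Appendix~\ref{app:proofs} proves them. The
first two assumptions are our forms of \cite[Assumptions~4.1 and~4.2]{cvh}.

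\begin{assumption}[Forward and backward signals]\label{as:signals}
We have $|z|_1=\Theta(n)$ and $|z|_2^2=\Theta(n)$. For $t\le T$, almost surely $h_t$
has no zero entry, and $\E\bigl[\,n|h_t|_2^2/|h_t|_1^2\,\bigr]\le K^2$ for a constant $K$.
\end{assumption}

This holds if the moduli of the entries of $z$ and $h_t$ lie between two positive
constants. A standard Gaussian $h_t$ also qualifies (Lemma~\ref{lem:models}).

\begin{assumption}[SignSGD]\label{as:sign}
With $\eta>0$, entrywise signs and $\sign(0)=0$,
\[
A_t=A_{t-1}-\eta\sign(\partial\Loss_t/\partial A_{t-1}),\qquad
B_t=B_{t-1}-\eta\sign(\partial\Loss_t/\partial B_{t-1}).
\]
\end{assumption}

The third assumption replaces the hypotheses that \cite{cvh} introduces inside its
proofs. Put
\[
u_t=\sign(B_{t-1}^\top h_t),\qquad v_t=\sign(Z_A^{t-1}),\qquad
\rho_t=\langle u_t,v_t\rangle .
\]
Step $t$ moves $Z_A$ in the direction $-u_t$. Thus $\rho_t$ is the number of nonzero
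entries of $Z_A$ that are pushed toward zero, minus the number pushed away.

\begin{assumption}[Non-degenerate gradients]\label{as:nd}\leavevmode
\begin{enumerate}
\item[(a)] \emph{No ties.} Almost surely $u_t$ has no zero entry, for $t=2$ under
\initA{} and for all $t\le T$ under \initB{}.
\item[(b)] \emph{No systematic reversal.} $\E\rho_t\le r/(4T)$ for $2\le t\le T$.
\item[(c)] \emph{Symmetry.} For $t\le T$, the law of $(A_{t-1},B_{t-1},h_t)$ is
unchanged when the same permutation is applied to the rows of $B_{t-1}$ and the
entries of $h_t$.
\end{enumerate}
\end{assumption}

The proof in \cite{cvh} takes $h_t$ to be an i.i.d.\ Gaussian vector independent of
$B_{t-1}$, and $u_t$ to be independent of $v_t$. We formalize this as model (i)
below. In that model our theorems need no further hypothesis on the gradients.
Table~\ref{tab:hyp} gives a detailed comparison.

\begin{lemma}[Two gradient models]\label{lem:models}
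Under Assumption~\ref{as:sign}, the conditions on the gradients in
Assumptions~\ref{as:signals} and~\ref{as:nd} hold with $K=3$ in each of these cases:
\begin{enumerate}
\item[(i)] each $h_t\sim\Normal(0,I_n)$ is independent of $(A_{t-1},B_{t-1})$;
\item[(ii)] $h_t=h$ for all $t$, where $h\sim\Normal(0,I_n)$ is independent of
$(A_0,B_0)$.
\end{enumerate}
\end{lemma}

Model (ii) is training on one fixed linear loss. There the gradient is correlated
with the trained weights, so the hypotheses of the original proof fail.

\begin{table}[ht]
\centering\small
\caption{Hypotheses used inside the proofs of \cite{cvh}, and what replaces them.}
\label{tab:hyp}
\medskip
\begin{tabular}{p{0.56\linewidth}p{0.36\linewidth}}
\toprule
In \cite{cvh} & Here\\
\midrule
Sign vectors have entries of order one (Lemma A.11) & Assumption~\ref{as:nd}(a)\\
$u_t,v_t$ independent, so $\rho_t=\Theta(\sqrt r)$ (Lemma A.17) & Assumption~\ref{as:nd}(b)\\
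$h_t$ i.i.d.\ Gaussian, independent of $B_{t-1}$ (Lemma A.14) & Assumptions~\ref{as:signals} and~\ref{as:nd}(c)\\
The trained $B_{t-1}$ is i.i.d.\ Gaussian (Lemma A.14) & Not needed\\
A sum has the order of its largest term (throughout) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{\initA{} Analysis}

\begin{theorem}[\initA{}]\label{thm:A}
Under Assumptions~\ref{as:signals}--\ref{as:nd} and \initA{}, we have
$\Delta Z_B^1=\Theta(\eta\alpha r)$ and
\[
\Delta Z_B^t=\Theta\bigl(\max\{\eta\alpha r,\ \eta^2\alpha nr\}\bigr)
\qquad(2\le t\le T).
\]
\end{theorem}

\begin{corollary}[$\mu$A rule for \initA{}]\label{cor:A}
In the same setting, let $\alpha=r^{-\gamma}$ with $0\le\gamma\le1$. Feature learning
is stable if and only if $\eta=\Theta(n^{-1/2}r^{-(1-\gamma)/2})$. In that case
$\|Z_A^t\|=\Theta(n^{1/2}r^{-(1-\gamma)/2})$ for $2\le t\le T$.
\end{corollary}

\paragraph{Interpretation of Corollary~\ref{cor:A}.}
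The learning rate agrees with \cite[Corollary~4.4]{cvh}. Two details differ. At this
rate the first update has order $(\alpha r/n)^{1/2}$, which vanishes when
$\alpha r\ll n$. Also, at the second step the change in $A$ contributes a term of
order one, rather than the order $r^{-1/2}$ stated there
(Appendix~\ref{app:examples}).

\subsection{\initB{} Analysis}

\begin{theorem}[\initB{}]\label{thm:B}
Under Assumptions~\ref{as:signals}--\ref{as:nd} and \initB{}, we have
$\Delta Z_B^1=\Theta(\eta\alpha n)$ and
\[
\Delta Z_B^t=\Theta\bigl(\max\{\eta\alpha n,\ \eta^2\alpha nr\}\bigr)
\qquad(2\le t\le T).
\]
\end{theorem}

\begin{corollary}[$\mu$A rule for \initB{}]\label{cor:B}
In the same setting, feature learning is stable if and only if
$\eta=\Theta(\min\{(\alpha n)^{-1},(\alpha nr)^{-1/2}\})$. For $\alpha=1$ this reads
$\eta=\Theta(n^{-1})$, and then $\Delta Z_B^t=\Theta(1)$ and $\|Z_A^t\|=\Theta(1)$
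for all $1\le t\le T$.
\end{corollary}

\paragraph{Interpretation of Corollary~\ref{cor:B}.}
For $\alpha=1$ we recover the rank-independent rate that \cite{cvh} matches with full
finetuning. For $\alpha=r^{-1}$ we recover their rate $\min\{r/n,n^{-1/2}\}$. When
$\alpha=1$, $\eta=\Theta(n^{-1})$ and $r=o(n)$, the conclusion
$\|\Delta Z_B^t\|=\Theta(1)$ holds for every gradient sequence without ties, however it
depends on the weights (Remark~\ref{rem:free}).

\section{Conclusion and Limitations}

Both $\mu$A theorems follow from a bound on how far sign updates can move the factors,
a count of sign vectors, and one inner product with the gradient. No correlation
between trained weights has to be computed.

We keep the idealizations of \cite{cvh}: one adapter, one sample, Gaussian
initialization, SignSGD and a fixed horizon. Assumption~\ref{as:nd} is verified for
two gradient models, and it can fail for losses whose gradient keeps reversing. We do
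not reprove the orders of the three individual terms listed in the corollaries of
\cite{cvh}. They are not needed for \eqref{eq:main}, and some of them are false.

\appendix

\section{Proofs of the $\mu$A Theorems}\label{app:proofs}

\paragraph{Purpose and scope.}
This appendix proves Theorems~\ref{thm:A} and~\ref{thm:B} and their corollaries. It
uses no result from the works cited above.

\subsection{Preliminaries and Notation}

Write $a_t=Z_A^t$, $s_t=\sign(h_t)$, $L=|z|_1$ and $Q=\eta Lr$. The gradients with
respect to $A_{t-1}$ and $B_{t-1}$ are the rank-one matrices
$\alpha B_{t-1}^\top h_tz^\top$ and $\alpha h_ta_{t-1}^\top$. Taking signs gives
\begin{equation}\label{eq:dyn}
a_t=a_{t-1}-\eta L\,u_t,\qquad B_t=B_{t-1}-\eta\,s_tv_t^\top .
\end{equation}
Since $B_ta_t-B_{t-1}a_{t-1}=B_{t-1}(a_t-a_{t-1})+(B_t-B_{t-1})a_t$, we obtain
\begin{equation}\label{eq:D}
\Delta Z_B^t=-\eta\alpha D_t,\qquad D_t:=LB_{t-1}u_t+m_ts_t,
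\end{equation}
where
\begin{equation}\label{eq:m}
m_t:=\langle v_t,a_t\rangle=|a_{t-1}|_1-\eta L\rho_t,
\qquad\text{and so}\qquad m_t^+\le|a_t|_1 .
\end{equation}
We compare $D_t$ with its first-order part $F_t:=LB_0u_t+|a_0|_1s_t$.

\subsection{Auxiliary Lemmas}

\begin{lemma}[Remainder]\label{lem:upper}
We have $D_1=F_1$, and $\|D_t-F_t\|\le2TQ$ for $t\le T$.
\end{lemma}

\begin{proof}
One of $u_1,v_1$ is zero, so $\rho_1=0$ and $D_1=F_1$. In general, \eqref{eq:dyn}
bounds the entries of $B_{t-1}-B_0$ by $T\eta$, so those of $L(B_{t-1}-B_0)u_t$ are at
most $TQ$ in modulus. Each step changes $|a_t|_1$ by at most $Q$, and
$\eta L|\rho_t|\le Q$. Hence $\bigl|m_t-|a_0|_1\bigr|\le TQ$ by \eqref{eq:m}.
\end{proof}

\begin{lemma}[Arbitrary signs]\label{lem:signs}
Let $B_0$ be as in \initB{}, and let $u$ be a random element of $\{\pm1\}^r$ with any
dependence on $B_0$. Then $0.3\le\|B_0u\|\le2$.
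\end{lemma}

\begin{proof}
For each fixed $w\in\{\pm1\}^r$ we have $B_0w\sim\Normal(0,I_n)$. For $\lambda<1/2$,
Jensen's inequality and $r\le n$ therefore give
\[
e^{\lambda n\|B_0u\|^2}\le\E e^{\lambda|B_0u|_2^2}
\le\sum_{w}\E e^{\lambda|B_0w|_2^2}\le2^n(1-2\lambda)^{-n/2}.
\]
The choices $\lambda=-15/2$ and $\lambda=3/8$ yield
$\frac2{15}\log2\le\|B_0u\|^2\le\frac83\log4$.
\end{proof}

\begin{lemma}[Pairing with the gradient]\label{lem:lower}
For $2\le t\le T$, we have $Q/4\le\E m_t^+\le K\|D_t\|$.
\end{lemma}

\begin{proof}
By \eqref{eq:D} and the definitions of $u_t$ and $s_t$,
\[
\langle h_t,D_t\rangle=L\,|B_{t-1}^\top h_t|_1+m_t|h_t|_1\ \ge\ m_t|h_t|_1 .
\]
Thus $m_t^+\le|D_t|_2\,|h_t|_2/|h_t|_1$. Taking expectations, Cauchy--Schwarz and
Assumption~\ref{as:signals} give the second inequality.

For the first, we claim that $m_2^+\ge\eta L(r-\rho_2)/2$. Both cases use the absence
of ties.
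\begin{itemize}
\item Under \initB{}, $a_1=-\eta Lu_1$, so $m_2=\eta L(r-\rho_2)\ge0$.
\item Under \initA{}, $a_1=a_0$ and $B_1=-\eta s_1v_2^\top$, so $u_2=\pm v_2$ and
$\rho_2=\pm r$. The claim is trivial if $\rho_2=r$. If $\rho_2=-r$, then
$m_2\ge\eta Lr$ by \eqref{eq:m}.
\end{itemize}
For $t\ge3$, \eqref{eq:m} gives $m_t^+\ge m_{t-1}^+-\eta L\rho_t$. Summing these
inequalities and using Assumption~\ref{as:nd}(b), we get
\[
\E m_t^+\ge\eta L\Bigl(\frac r2-T\cdot\frac r{4T}\Bigr)=\frac Q4 .\qedhere
\]
\end{proof}

\subsection{\initA{} and \initB{}: Theorems and Corollaries}

\begin{proof}[Proof of Theorems~\ref{thm:A} and~\ref{thm:B}]
Let $2\le t\le T$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
\[
\|D_t\|\le\|F_t\|+2TQ,\qquad
\|F_t\|+Q\le\|D_t\|+(2T+1)Q\le\bigl(1+4K(2T+1)\bigr)\|D_t\| .
\]
Hence $\|D_t\|=\Theta(\|F_t\|+\eta nr)$, while $D_1=F_1$. It remains to find
$\|F_t\|$.

Under \initA{}, $F_t=|a_0|_1s_t$ with $s_t\in\{\pm1\}^n$. The $r$ entries of $a_0$ are
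$\Normal(0,\sigma^2)$ with $\sigma^2=|z|_2^2/n=\Theta(1)$, so
$\sqrt{2/\pi}\,\sigma r\le\|F_t\|\le\sigma r$. Under \initB{}, $F_t=LB_0u_t$, and
Lemma~\ref{lem:signs} gives $\|F_t\|=\Theta(n)$.

Multiplying by $\eta\alpha$ gives the stated orders for $\|\Delta Z_B^t\|$. By
\eqref{eq:D} and Assumption~\ref{as:nd}(c), the entries of $\Delta Z_B^t$ are
exchangeable, so the orders hold element-wise.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:A} and~\ref{cor:B}]
Both maxima have the form $f(\eta)=\max\{p\eta,q\eta^2\}$. With
$\eta_*=\min\{p^{-1},q^{-1/2}\}$, the value $f(x\eta_*)$ lies between $x$ and $x^2$.
So $f(\eta)=\Theta(1)$ if and only if $\eta=\Theta(\eta_*)$. In that case $Z_B^t$ is a
sum of at most $T$ increments of order $\BigO(1)$, and feature learning is stable.
Under \initA{}, $\alpha r\le n$ gives $\eta_*=(\alpha nr)^{-1/2}$. Under \initB{} with
$\alpha=1$, $r\le n$ gives $\eta_*=n^{-1}$.

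For $t\ge2$, Lemma~\ref{lem:lower}, \eqref{eq:m} and \eqref{eq:dyn} give
\[
\eta L/4\le\E|a_t|_1/r\le\|a_t\|\le\|a_0\|+T\eta L .
\]
At both of these rates $\|a_0\|=\BigO(\eta L)$, so $\|a_t\|=\Theta(\eta n)$. Under
\initB{} we also have $\|a_1\|=\eta L$.
\end{proof}

\begin{remark}\label{rem:free}
In the norm $\|\cdot\|$, the upper bounds need no assumption on the gradients. Indeed,
Lemma~\ref{lem:upper} uses none, and a vector in $\{-1,0,1\}^r$ is the average of two
vectors in $\{\pm1\}^r$, so the upper bound of Lemma~\ref{lem:signs} survives ties.
Under \initB{} without ties, the same two lemmas give
$\|D_t\|\ge L(0.3-2T\eta r)$, which is the required lower bound when $\eta r\to0$.
\end{remark}

\section{Additional Results on the Assumptions}

\subsection{The Two Gradient Models}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
Let $h\sim\Normal(0,I_n)$. The ratio $n|h|_2^2/|h|_1^2$ is always at most $n$, and it is
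at most $4|h|_2^2/n$ when $|h|_1>n/2$. The variable $|h|_1$ has mean $n\sqrt{2/\pi}$ and
variance $n(1-2/\pi)$, so Chebyshev's inequality gives $\Pr(|h|_1\le n/2)\le5/n$. Hence
$K=3$ works. Condition (c) holds in both models by induction on $t$, because the
updates commute with permutations of the output coordinates.

\emph{Model (i).} Replacing $h_t$ by $-h_t$ negates $u_t$ and fixes $v_t$, so
$\E\rho_t=0$. For (a), it suffices that the columns of $B_{t-1}$ be almost surely
nonzero. Under \initA{}, the columns of $B_1$ are $\pm\eta s_1$. Under \initB{}, a column
of $B_{t-1}$ can vanish only if the corresponding column of $B_0$ lies in the countable
set $\eta\mathbb Z^n$.

\emph{Model (ii).} Put $p_t=B_t^\top h$. By \eqref{eq:dyn},
\[
p_t=p_{t-1}-\eta|h|_1\sign(a_{t-1}),\qquad a_t=a_{t-1}-\eta L\sign(p_{t-1}).
\]
Under either scheme, corresponding entries of $p_1$ and $a_1$ are almost surely nonzero
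and of opposite sign. From then on both move away from zero. Hence (a) holds, and
$\rho_t=-r$ for $t\ge2$.
\end{proof}

\subsection{Why the Printed Statements Need Repair}\label{app:examples}

\paragraph{The first step.}
Since $D_1=F_1$, the update $\Delta Z_B^1$ is linear in $\eta$. Thus \eqref{eq:main}
fails at $t=1$ when $\eta n\to\infty$ under \initA{}, and when $\eta r\to\infty$ under
\initB{}.

\paragraph{Cancellation.}
Under \initA{}, put $\varepsilon=\sign\langle s_1,h_2\rangle$. Then
$u_2=-\varepsilon v_2$, and \eqref{eq:D} becomes
\begin{equation}\label{eq:two}
D_2=|a_0|_1s_2+\varepsilon Q\,(s_1+s_2)\qquad\text{almost surely.}
\end{equation}
Take $T=2$, an even $n\ge4$, $z=h_1=\one$, and the losses
$\Loss_t=\langle h_t,\bar Z\rangle$. Each of the following choices satisfies
\cite[Assumptions~4.1 and~4.2]{cvh} and violates exactly one part of
Assumption~\ref{as:nd}:
\begin{itemize}
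\item an independent uniform $h_2\in\{\pm1\}^n$ with sum zero violates (a);
\item $h_2=-\one$ violates (b);
\item $h_2=(-1,1,\dots,1)$ violates (c).
\end{itemize}
In each case \eqref{eq:two} shows that the first entry of $\Delta Z_B^2$ has order
$\eta\alpha r$. This contradicts \eqref{eq:main} when $\eta n\to\infty$, so none of the
three conditions can be dropped from Theorem~\ref{thm:A}. Under \initB{}, the choice
$h_2=-h_1=-\one$ gives $B_1=B_0$ and $a_2=0$. Then
$\Delta Z_B^2=-\Delta Z_B^1=\Theta(\eta\alpha n)$, which contradicts \eqref{eq:main}
when $\eta r\to\infty$.

\paragraph{The individual terms.}
Under \initA{}, two of the three terms considered in \cite{cvh} are, at $t=2$,
\begin{align*}
\delta_2^1&:=\alpha B_1(a_2-a_1)=-\eta\alpha\varepsilon Q\,s_1,\\
\delta_2^3&:=\alpha(B_2-B_1)(a_2-a_1)=-\eta\alpha\varepsilon Q\,s_2 .
\end{align*}
In the absence of ties, all their entries have modulus $\eta^2\alpha Lr$. This is
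$\Theta(1)$ at the rate of Corollary~\ref{cor:A}, whereas \cite[Corollary~4.4]{cvh}
gives $\Theta(r^{-1/2})$. The reason is that $B_1$ has rank one, so its $r$ columns add
coherently, unlike those of a Gaussian matrix. The learning rate rule is unaffected.

\end{document}
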